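\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
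\newcommand{\one}{\mathbf{1}}

\title{Adapting to the Value Rank in Generic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning when the transition kernel lies in a known family. Regret bounds for this problem measure the family against the optimal value functions of all its members, and separability conditions for model selection require these functions to tell models apart. We ask what can be gained when the true optimal value function $V^*$ tells few models apart. For general families, we show that the eluder dimension and the metric entropy in the leading term can be replaced by their values at $V^*$ alone, although $V^*$ is unknown. The rest of the family costs an additive term, and no separability is needed. For linear kernel MDPs of dimension $d$, we obtain regret $\tO(\kappa^*H\sqrt K+H^2d^2)$ over $K$ episodes of length $H$. Here the unknown \emph{value rank} $\kappa^*\le d$ is at most the rank of the feature covariance at $V^*$. The best previous leading term has $d$ in place of $\kappa^*$. We prove that both $\kappa^*\sqrt K$ and $d^2$ are necessary up to logarithms, the second even when $\kappa^*=0$.
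\end{abstract}

\section{INTRODUCTION}

An agent in an unknown Markov decision process (MDP) must learn the dynamics while it collects reward, and its regret measures the cost of doing so. In large state spaces the agent relies on a family $\cP$ of transition kernels that contains the true kernel $P^*$. Value-targeted regression \citep{jia,ayoub} fits a model $P\in\cP$ through its predictions $PV$ of next-state values. Its regret is governed by the eluder dimension and the metric entropy of these predictions, where $V$ ranges over the optimal value functions of every model in $\cP$. In a linear kernel MDP the predictions are $\ip{\phi_V(s,a)}{\theta}$ with $\theta\in\R^d$, and the minimax regret is of order $dH\sqrt K$ \citep{zhougu}.

\citet{ghosh} seek guarantees that reflect the instance rather than the family. They adapt to the smallest of several nested families containing $P^*$ and, in the linear case, to the norm and sparsity of $\theta^*$. For this they assume that value functions are informative. In general families every target $V$ must separate $P^*$ from the smaller classes. In linear families the matrix $\E[\phi_V\phi_V^\top]$ must have a positive smallest eigenvalue. They observe that separability fails for constant targets, and set that case aside as unlikely.

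We look at the instances that these assumptions exclude. Suppose that the covariance matrix is singular at $V^*$, so that many different models make the same predictions of $V^*$.
\begin{center}
\emph{Is the rank of this matrix itself a measure of complexity, and can an agent adapt to it?}
\end{center}
There are two obstacles. The agent does not know $V^*$, so it does not know which directions are degenerate. Moreover, degenerate directions cannot be ignored. An alternative model can move probability between two states of equal value under $P^*$, and also make one of them more valuable. A low-rank instance can thus be surrounded by full-rank instances with different optimal policies.

The answer is nevertheless yes. The effect of a degenerate direction on the value of a good policy is of second order in Hellinger distance. An effect of size $\eps$ is therefore visible in the likelihood after order $1/\eps$ episodes, rather than $1/\eps^2$. Spending these episodes on $\eps$-optimal policies costs an amount that does not grow as $\eps$ decreases.

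\paragraph{Outline and Contributions:}
Section~\ref{sec:gen} treats general families. We propose \emph{One-Target Learning} (\texttt{OTL-GEN}), whose regret over $T=KH$ steps is
\[
\tO\big(H\sqrt{d^\circ\M^\circ T}+H^2D\,\M\big).
\]
Here $d^\circ$ and $\M^\circ$ are the eluder dimension and entropy of the predictions of $V^*$ alone. The entropy $\M$ and the Hellinger eluder dimension $D$ of the whole family appear only in the additive term. We also show that $D$ cannot be replaced by a polynomial in the usual eluder dimension and entropy.

Section~\ref{sec:lin} treats linear kernel MDPs. The variant \texttt{OTL-LIN} has regret
\[
\tO\big(\kappa^*\sigma\sqrt K+H^2d^2\big),
\]
where $\kappa^*$ is the value rank and $\sigma\le H$ is the largest standard deviation of the return of a policy. It needs neither quantity as input, and it needs no norm bound or eigenvalue condition. A lower bound matches the leading term for $\sigma$ of order $H$, and the additive term within a factor $H$, up to logarithms. Our results are statistical. We make no claim of computational efficiency.

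\subsection{Related Work}

\paragraph{Model Selection in Online Learning:}
\citet{ghosh} and \citet{ghosh2} obtain an additive cost of model selection under separability. Methods that avoid such assumptions pay a multiplicative factor or a worse power of $K$ \citep{pacchiano,lee}. For general hierarchies a multiplicative loss is unavoidable, already in bandits \citep{marinov,zhu}. We identify a hierarchy, defined on every family of kernels, for which the cost is additive without separability.

\paragraph{RL with Function Approximation:}
Building on \citet{zgs}, \citet{zhougu} prove a bound for linear kernel MDPs that is $\tO(dH\sqrt K+Hd^2)$ in our scaling. \citet{zhao} replace $H\sqrt K$ by the square root of the total variance of $V^*$ along the observed trajectories. \citet{huang} and \citet{wang} give such bounds for general families. All of these keep the dimension of the whole family in the leading term. Log-determinant bounds \citep{abbasi} adapt to the regressors actually used, but here these come from estimated value functions and can have full rank. Models that agree on a set of value functions are studied by \citet{grimm}.

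Our main idea descends from the tabular analysis of \citet{azar}, which separates $(\widehat P-P^*)V^*$ from a lower-order correction. In their setting the dimension of the first term is known in advance, whereas here it depends on the unknown instance. We also use likelihood confidence sets \citep{liu,wang} and successive elimination \citep{evendar}, applied to policies as in \citet{wagenmaker}.

\subsection{Preliminaries}

\paragraph{Notation:}
The symbol $\lesssim$ hides universal constants, and $\tO$ also hides logarithms. Given $\delta\in(0,1]$, we put $L=\log(4T/\delta)$. Covering numbers $\cN$ refer to covers contained in the set being covered. For a signed kernel $u$, let $\|u\|_{\infty,1}=\max_{s,a}\sum_{s'}|u(s'|s,a)|$. The Hellinger distance is given by $\hel^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It satisfies $\frac14\|p-q\|_1^2\le\hel^2(p,q)\le\|p-q\|_1$.

\paragraph{Episodic MDPs and Regret:}
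The state space $\cS$ and action space $\cA$ are finite, and no bound depends on their sizes. The reward $r:\cS\times\cA\to[0,1]$ is known. Each of $K\ge2$ episodes starts in a fixed state $s_1$ and reveals a trajectory $(x_1,\dots,x_H,s_{H+1})$, where $x_h=(s_h,a_h)$ and $s_{h+1}\sim P^*(\cdot|x_h)$. The agent knows a family $\cP\ni P^*$ of probability kernels.

Let $\Pi$ be the set of deterministic nonstationary Markov policies. We write $\E_P^\pi$ for expectation under kernel $P$ and policy $\pi$, and $V^\pi_{P,h}$, $V^*_{P,h}$ for the value and optimal value at step $h$. Both vanish at step $H+1$. We abbreviate $V^*_h=V^*_{P^*,h}$ and $(PV)(x)=\sum_{s'}P(s'|x)V(s')$. It is convenient to normalize:
\[
v_{P,h}=V^*_{P,h}/H,\qquad J_P(\pi)=V^\pi_{P,1}(s_1)/H,\qquad \gap_P(\pi)=v_{P,1}(s_1)-J_P(\pi).
\]
If the agent plays $\pi^k$ in episode $k$, its regret is $R(T)=H\sum_{k\le K}\gap_{P^*}(\pi^k)$. Finally, $\hel_x(P,P')$ is the Hellinger distance between the next-state laws at $x$, and $\hel_\pi(P,P')$ is the distance between the trajectory laws under $\pi$.

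\section{GENERAL MDPs}\label{sec:gen}

We first define the complexity of a family as seen from one of its members.

\begin{definition}[Eluder dimension; \citealp{russo}]
For a class $\cG$ of real functions, $\dim_\cE(\cG)$ is the largest $n$ for which there are $\alpha\ge1/T$, points $z_1,\dots,z_n$ and $g_1,\dots,g_n\in\cG$ with
\[
\sum\nolimits_{l<j}g_j(z_l)^2\le\alpha^2\quad\text{and}\quad|g_j(z_j)|>\alpha\qquad\text{for all }j\le n.
\]
We call this an eluder sequence at scale $\alpha$. If there is none, we set $\dim_\cE(\cG)=1$.
\end{definition}

The usual dimension of $\cP$ is $d_\cE=\dim_\cE(\cF-\cF)$, where $\cF$ consists of the maps $(x,v)\mapsto(Pv)(x)$ and $v$ ranges over the normalized optimal value functions of all models. For a single $\bar P\in\cP$ we put
\begin{gather*}
\cF_{\bar P}=\{(x,h)\mapsto(Pv_{\bar P,h+1})(x):P\in\cP\},\\
d(\bar P)=\dim_\cE(\cF_{\bar P}-\cF_{\bar P}),\qquad \M(\bar P)=\log\cN(\cF_{\bar P},1/T,\|\cdot\|_\infty).
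\end{gather*}
Let $d^\circ=d(P^*)$ and $\M^\circ=\M(P^*)$. These quantities define nested classes
\[
\cP_m=\{P\in\cP:d(P)(\M(P)+L)\le m\},\qquad m=1,2,\dots
\]
The first class that contains $P^*$ has index $m^*=\lceil d^\circ(\M^\circ+L)\rceil$. We assume no separation between the classes. The additive cost will involve
\[
\M=\log\cN(\cP,\delta/T,\|\cdot\|_{\infty,1}),\qquad D=\dim_\cE(\{x\mapsto\hel_x(P,P^*):P\in\cP\}).
\]
A dimension of the latter kind is used by \citet{wang}. Note that $d^\circ\le d_\cE$ and $\M^\circ\le\M$.

\subsection{Algorithm: One-Target Learning - General (\texttt{OTL-GEN})}

\paragraph{The Confidence Set:}
Fix a minimal $(\delta/T)$-cover of $\cP$, and let $[P]$ be a nearest cover point to $P$. Let $\ell(P)$ be the log-likelihood of all transitions observed so far. The set $\cB$ starts as $\cP$. After every episode we delete from it each $P$ with
\[
\ell([P])<\max\nolimits_{P'\in\cP}\ell([P'])-(\M+L).
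\]

\paragraph{Our Approach:}
Epoch $i$ of Algorithm~\ref{alg:gen} works with a set $\Pi_i$ of surviving policies. It first plays until the models in $\cB$ have nearly equal trajectory laws under these policies. As in the \texttt{ARL-GEN} algorithm of \citet{ghosh}, it then selects the smallest plausible class. It takes one model $\bar P_i$ from that class and freezes its value functions as regression targets. The loss is
\[
\cL_i(P)=\sum\nolimits_{k}\sum\nolimits_{h}\big(v_{\bar P_i,h+1}(s^k_{h+1})-(Pv_{\bar P_i,h+1})(x_h^k)\big)^2,
\]
where $k$ runs over the evaluation episodes played so far in epoch $i$. The selected class supplies only the targets. The regression runs over the whole family, so it is correctly specified whichever class is selected.

The run stops after $K$ episodes. If a required choice is impossible, the agent plays arbitrarily from then on.

\begin{algorithm}[t]
\caption{One-Target Learning - General -- \texttt{OTL-GEN}}\label{alg:gen}
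\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cP$, $K$, $\delta$. Set $\Pi_1=\Pi$ and $I=\lceil\log_2K\rceil$.
\FOR{epochs $i=1,\dots,I$}
\STATE Set $\eps_i=2^{-i}$ and $\eta_i=10^{-4}\eps_i/H$.
\STATE \emph{Localize.} While some $\pi\in\Pi_i$ and $P,P'\in\cB$ have $\hel_\pi^2(P,P')>\eta_i$, play $\pi$ once. Then set $\cC=\cB$.
\STATE \emph{Select.} Let $m^{(i)}$ be the least $m$ such that some $\bar P_i\in\cP_m\cap\cC$ has $\gap_{\bar P_i}(\pi)\le8\eps_i$ for all $\pi\in\Pi_i$. Fix such a $\bar P_i$ and set $\gamma_i=\M(\bar P_i)+L+3$.
\STATE \emph{Evaluate.} While some $\pi\in\Pi_i$ and $P,P'\in\cC$ have $|J_P(\pi)-J_{P'}(\pi)|>\eps_i$, play $\pi$ once and delete from $\cC$ every model whose loss exceeds $\inf_{\cP}\cL_i+\gamma_i$.
\STATE \emph{Eliminate.} Pick $\widehat P\in\cC$ and set $\Pi_{i+1}=\{\pi\in\Pi_i:J_{\widehat P}(\pi)\ge\max_{\Pi_i}J_{\widehat P}-2\eps_i\}$.
\ENDFOR
\STATE Play any policy of $\Pi_{I+1}$ in the remaining episodes.
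\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \texttt{OTL-GEN}}

The analysis rests on an expansion of policy values around a reference model. Define
\[
g_{P,\bar P}(\pi)=\E_{\bar P}^\pi\sum\nolimits_{h=1}^H\big((P-\bar P)v_{\bar P,h+1}\big)(x_h).
\]

\begin{lemma}[Second-order simulation]\label{lem:sim}
For all probability kernels $P,\bar P$ and all $\pi\in\Pi$,
\[
|J_P(\pi)-J_{\bar P}(\pi)-g_{P,\bar P}(\pi)|\le6H\,\hel_\pi^2(P,\bar P)+3\,\hel_\pi(P,\bar P)\sqrt{\gap_{\bar P}(\pi)}.
\]
\end{lemma}

The constant in $\eta_i$ is chosen so that
\begin{equation}\label{eq:rem}
6H\eta_i+3\sqrt{8\eps_i\eta_i}\le\eps_i/10.
\end{equation}

\begin{lemma}[Model selection of \texttt{OTL-GEN}]\label{lem:sel}
With probability at least $1-3\delta$, the following hold in every epoch, as far as it is run.
\begin{enumerate}
\item[(i)] $\Pi_i$ contains an optimal policy, and $\gap_{P^*}\le8\eps_i$ on $\Pi_i$. This also holds for $i=I+1$.
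\item[(ii)] $m^{(i)}\le m^*$.
\item[(iii)] The number of evaluation episodes is $n_i\lesssim Hm^{(i)}L/\eps_i^2$.
\end{enumerate}
\end{lemma}

\begin{remark}[Selecting too small a class]
The lemma does not claim that $m^{(i)}=m^*$, and this may never happen. Selecting a smaller class only improves the bound in (iii). This is why separability is unnecessary.
\end{remark}

\noindent\textit{Proof idea.} The true model is always eligible in the selection step, which gives (ii). After localization, we apply Lemma~\ref{lem:sim} around $\bar P_i$. It shows that two plausible models can disagree about a surviving policy only by disagreeing about the frozen targets. The eluder dimension of $\cF_{\bar P_i}$ limits how often this happens. All proofs for this section are in Appendix~\ref{app:gen}.

\paragraph{Regret Bound:} Adding the cost of localization gives our first main result.

\begin{theorem}[Cumulative regret of \texttt{OTL-GEN}]\label{thm:gen}
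For every family $\cP$ and every $P^*\in\cP$, with probability at least $1-4\delta$,
\[
R(T)\lesssim HL\sqrt{d^\circ(\M^\circ+L)\,T}+H^2D(\M+L)L.
\]
\end{theorem}

The first term has the form of the bound of \citet{ayoub}, with the value functions of all other models removed from the definition of complexity. The second depends on $K$ only through logarithms and the scales in $D$ and $\M$. It cannot be controlled by the two parameters of \citet{ghosh}.

\begin{proposition}[Dependence on $D$]\label{prop:D}
Fix $C\ge1$ and $H=4$. For all large $K$ there is a finite family $\cP$ on which no algorithm satisfies
\[
\E R(T)\le\Big(\sqrt{d^\circ K\log|\cP|}+(d_\cE+\log|\cP|)^C\Big)\log^CK\qquad\text{for every }P^*\in\cP.
\]
\end{proposition}

\section{LINEAR KERNEL MDPs}\label{sec:lin}

Now let $P_\theta(s'|x)=\ip{\phi(x,s')}{\theta}$ for a known feature map $\phi$ with values in $\R^d$. The family $\cP$ consists of all $P_\theta$ that are probability kernels, and $P^*=P_{\theta^*}$. Write $\phi_V(x)=\sum_{s'}\phi(x,s')V(s')$. We impose no normalization on $\phi$ or $\theta^*$.

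\begin{definition}[Value rank]
Let $\psi(\pi)=\E_{P^*}^\pi\sum_h\phi_{V^*_{h+1}}(x_h)$. The value rank $\kappa^*$ is the dimension of the span of the functions $\pi\mapsto\ip{\psi(\pi)}{\theta-\theta^*}$, where $P_\theta$ ranges over $\cP$.
\end{definition}

Unlike norm and sparsity, $\kappa^*$ does not depend on the choice of coordinates. Consider the covariance at the optimal value function under uniformly random actions,
\[
\Sigma^*=\E_{P^*}^{\mathrm{unif}}\sum\nolimits_h\phi_{V^*_{h+1}}(x_h)\phi_{V^*_{h+1}}(x_h)^\top.
\]
Every $\psi(\pi)$ lies in its range, so $\kappa^*\le\operatorname{rank}\Sigma^*\le d$. Three examples show how the inequalities can be far from tight.
\begin{itemize}
\item A direction contributes nothing if it only moves probability between states of equal optimal value, or only acts in states that $P^*$ cannot reach. It may still matter for every other model.
\item Suppose $s'=f(s,a)+\xi$ in $\mathbb Z_d$, with $f$ known and $\xi\sim\theta^*$. Then $\phi_V(x)$ is a translate of $V$. Hence $\kappa^*$ is at most the number of Fourier frequencies present in $V_2^*,\dots,V_H^*$.
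\item Suppose an otherwise known MDP can call $\kappa$ subroutines. Each is a chain of fixed duration, without actions or rewards, that ends in success or failure. The first-order effect of $\theta$ passes through the $\kappa$ success probabilities. Hence $\kappa^*\le\kappa$ for every $\theta^*$, however many parameters the chains have.
\end{itemize}

\paragraph{Our Approach:}
Theorem~\ref{thm:gen} applies to this family. To reach the smaller parameter $\kappa^*$ and the optimal power of $H$, we evaluate policies by their observed returns (Algorithm~\ref{alg:lin}). The $j$-th disputed policy of an epoch is estimated to accuracy about $\eps_i/\sqrt j$. The squared errors then have a small sum, however many disputes occur. We show that there are only $\tO(\kappa^*)$ disputes per epoch, so the agent never has to estimate the rank.

\begin{algorithm}[t]
\caption{One-Target Learning - Linear -- \texttt{OTL-LIN}}\label{alg:lin}
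Run Algorithm~\ref{alg:gen} with \emph{Select} and \emph{Evaluate} replaced by the following, where $\beta=14(\M+L)$.
\begin{algorithmic}[1]
\FOR{batches $j=1,2,\dots$}
\STATE Find $\pi_j\in\Pi_i$ and $P,P'\in\cC$ with $|J_P(\pi_j)-J_{P'}(\pi_j)|>\eps_i$. If there are none, exit the loop.
\STATE Set $t_j=\eps_i/(20\sqrt{jL})$ and $w_j=\sup_{P\in\cC}\operatorname{Var}_P^{\pi_j}\big(H^{-1}\sum_hr(x_h)\big)$.
\STATE Play $\pi_j$ for $\lceil8w_jL/t_j^2+2L/t_j+\beta/\eta_i\rceil$ episodes. Let $y_j$ be the average return divided by $H$.
\STATE Replace $\cC$ by $\{P\in\cC\cap\cB:|J_P(\pi_j)-y_j|\le t_j\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cumulative regret of \texttt{OTL-LIN}]\label{thm:lin}
Let $\sigma^2=\max_\pi\operatorname{Var}^\pi_{P^*}(\sum_hr(x_h))\le H^2$. In every linear kernel MDP, with probability at least $1-4\delta$,
\[
R(T)\lesssim\kappa^*\sigma\sqrt K\,L^3+H^2d^2L^5.
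\]
\end{theorem}

In particular, instances of value rank zero have polylogarithmic regret, with no assumption on gaps or variances. The next result shows that neither term can be removed, even by an agent that knows a bound on the rank.

\begin{theorem}[Lower bound]\label{thm:low}
Let $d$ be sufficiently large, $0\le\kappa<d$ and $H\ge20\log d$. For every $K$ there are a reward function and a $d$-dimensional feature map such that every algorithm has
\[
\E R(T)\gtrsim H\min\{K,\kappa\sqrt K\}+\frac{H\min\{K,d^2\}}{\log^2d}
\]
on some instance with $\kappa^*\le\kappa$.
\end{theorem}

The proofs are in Appendix~\ref{app:lin}. For $H$ of order $\log d$, the two theorems identify the minimax regret at value rank $\kappa$ as $\min\{K,\kappa\sqrt K+d^2\}$ up to logarithms. One algorithm attains it for all $\kappa$. For larger $H$, our additive term exceeds both the lower bound and the additive term of \citet{zhougu} by a factor $H$. We leave that factor open.

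\begin{remark}[Comparison with norm and sparsity]
Without further assumptions, Theorem~\ref{thm:lin} has no analogue for norm or sparsity. Let arm $a\in\{1,\dots,d-1\}$ lead to an absorbing rewarding state with probability $\theta_0/2+\theta_a$, where $\theta_0=1$. The standard hard bandit instances have $\|\theta^*\|_0=2$ and norm bounded independently of $d$. They force regret $\Omega(H\sqrt{dK})$ for $K\ge d$ \citep{auer}.
\end{remark}

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{DETAILS FOR SECTION \ref{sec:gen}}\label{app:gen}

\subsection{Hellinger Distance and the Simulation Lemma}

Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, and note that $p\le2q+2(\sqrt p-\sqrt q)^2$. For every function $Z$ these give
\begin{align}
|\E_pZ-\E_qZ|&\le2\hel(p,q)\sqrt{\E_qZ^2}+\hel^2(p,q)\|Z\|_\infty,\label{eq:cm1}\\
\E_p|Z|&\le2\E_q|Z|+2\hel^2(p,q)\|Z\|_\infty.\label{eq:cm2}
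\end{align}
The next lemma is a variant of known chain inequalities \citep{jayram,foster}.

\begin{lemma}\label{lem:chain}
Let $e_h=\hel^2_{x_h}(P,\bar P)$ and $\E=\E^\pi_{\bar P}$. Then (a) $\E e_h\le4\hel^2_\pi(P,\bar P)$ for each $h$, and (b) $\hel_\pi^2(P,\bar P)\le14\,\E\min\{1,\sum_he_h\}$.
\end{lemma}

\begin{proof}
(a) Let $\mu$ and $\bar\mu$ be the laws of $x_h$ under $P$ and $\bar P$. By the triangle inequality and data processing,
\[
\sqrt{\E e_h}=\hel(\bar\mu\otimes P,\bar\mu\otimes\bar P)\le\hel(\bar\mu,\mu)+\hel(\mu\otimes P,\bar\mu\otimes\bar P)\le2\hel_\pi(P,\bar P).
\]
(b) Let $Y_h=\prod_{l\le h}\sqrt{P(s_{l+1}|x_l)/\bar P(s_{l+1}|x_l)}$, with $Y_0=1$. Given the trajectory up to $x_h$, the mean of $Y_h$ is $Y_{h-1}(1-e_h/2)$. Moreover, $Y_h^2$ is a supermartingale and $\hel_\pi^2(P,\bar P)=2(1-\E Y_H)$.

Let $\tau$ be the first $h\in\{0,\dots,H-1\}$ with $Y_h>2$ or $e_1+\dots+e_{h+1}>1$, and let $\tau=H$ if there is none. This is a stopping time, since $s_{h+1}$ determines $e_{h+1}$. With $X=\E\min\{1,\sum_he_h\}$, we have
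\[
1-\E Y_\tau=\E\sum\nolimits_{h\le\tau}Y_{h-1}e_h/2\le X,\qquad\E(Y_\tau-1)^2\le2-2\E Y_\tau\le2X.
\]
Suppose $\tau<H$. If $Y_\tau>2$, then $Y_\tau\le2(Y_\tau-1)^2$. Otherwise $\sum_he_h>1$, an event of probability at most $X$. Hence $\E[Y_\tau\one\{\tau<H\}]\le4X+2X$, and $\E Y_H\ge\E Y_\tau-6X\ge1-7X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $v_h=v_{\bar P,h}$ and $\hel=\hel_\pi(P,\bar P)$. Along a trajectory, put
\[
f_h=((P-\bar P)v_{h+1})(x_h),\qquad\zeta_h=v_h(s_h)-r(x_h)/H-(\bar Pv_{h+1})(x_h)\in[0,1],
\]
and let $F=\sum_hf_h$ and $G=\sum_h\zeta_h$. Since $r(x_h)/H=v_h(s_h)-(Pv_{h+1})(x_h)+f_h-\zeta_h$, telescoping gives $J_P(\pi)=v_1(s_1)+\E_P^\pi[F-G]$. Likewise $J_{\bar P}(\pi)=v_1(s_1)-\E_{\bar P}^\pi G$. Therefore
\[
J_P(\pi)-J_{\bar P}(\pi)-g_{P,\bar P}(\pi)=(\E_P^\pi-\E_{\bar P}^\pi)[F-G].
\]
As $v_{h+1}\in[0,1]$, we have $|f_h|\le\min\{1,\hel_{x_h}(P,\bar P)\}$. Lemma~\ref{lem:chain}(a) and Minkowski's inequality give $(\E_{\bar P}^\pi F^2)^{1/2}\le2H\hel$.

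Under $\bar P$, the mean of $\sum_{l\ge h}\zeta_l$ given the trajectory up to $x_h$ is $v_h(s_h)-V^\pi_{\bar P,h}(s_h)/H\le1$. Thus
\[
\E_{\bar P}^\pi G^2\le2\sum\nolimits_h\E_{\bar P}^\pi\Big[\zeta_h\sum\nolimits_{l\ge h}\zeta_l\Big]\le2\E_{\bar P}^\pi G=2\gap_{\bar P}(\pi).
\]
Now apply \eqref{eq:cm1} to $F-G$, which is bounded by $2H$ in absolute value.
\end{proof}

\subsection{Confidence Sets and the Cost of Localization}

This subsection applies to both algorithms. Recall that $\beta=14(\M+L)$.

\begin{lemma}[Likelihood sets]\label{lem:mle}
With probability at least $1-2\delta$, the following holds after any number $k\le K$ of episodes. We have $P^*\in\cB$, and every $P\in\cB$ satisfies
\[
\sum\nolimits_{l\le k}\sum\nolimits_h\hel^2_{x_h^l}(P,P^*)\le\beta,\qquad\sum\nolimits_{l\le k}\hel^2_{\pi^l}(P,P^*)\le\beta.
\]
\end{lemma}

\begin{proof}
Put $b=\M+L$, and first let the data be generated by $[P^*]$. For a cover point $P'$, let $\Delta=\ell(P')-\ell([P^*])$. Let $S$ be either of the two sums in the statement, taken between $P'$ and $[P^*]$. Since $\sum\sqrt{pq}=1-\hel^2(p,q)/2\le e^{-\hel^2(p,q)/2}$, the process $e^{(\Delta+S)/2}$ is a nonnegative supermartingale. So is $e^\Delta$.

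By Ville's inequality, outside an event of probability $3e^{-L}\le\delta$, we have $\Delta\le b$ and $\Delta+S\le2b$ for all cover points, all times and both sums. Replacing $[P^*]$ by $P^*$ changes the law of the whole run by at most $\delta$ in total variation. So these inequalities hold under $P^*$ with probability at least $1-2\delta$.

The first inequality keeps $P^*$ in $\cB$. If $P\in\cB$, then $P'=[P]$ has $\Delta\ge-b$, so $S\le3b$. Either sum, taken between a model and its cover point, is at most $T\cdot\delta/T\le1$. By Minkowski's inequality, the sums between $P$ and $P^*$ are at most $(\sqrt{3b}+2)^2\le14b$.
\end{proof}

We need an episodic form of the counting argument of \citet{russo}.

\begin{lemma}\label{lem:count}
Let the functions in $\cG$ be bounded by $2$ in absolute value, and let $b\ge1$ and $n\le K$. Suppose that $g_1,\dots,g_n\in\cG$ and points $z_h^k$ satisfy $\sum_{l<k}\sum_{h\le H}g_k(z_h^l)^2\le b$ for all $k$. Then
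\[
\sum\nolimits_{k\le n}\min\Big\{b,\sum\nolimits_hg_k(z_h^k)^2\Big\}\lesssim\dim_\cE(\cG)\,bL.
\]
\end{lemma}

\begin{proof}
Keep the pair $(g_k,z_h^k)$ if $\sum_{h'<h}g_k(z_{h'}^k)^2\le b$. The left side is at most the sum of $g(z)^2$ over kept pairs $(g,z)$. For each kept pair, the sum of $g^2$ over earlier kept points is at most $2b$.

Fix $\alpha\ge1/T$, and process the kept pairs with $|g(z)|>\alpha$ in order. Append each to the first of a sequence of initially empty lists on whose points $\sum g^2\le\alpha^2$. At most $2b/\alpha^2$ lists fail this condition, and every list is an eluder sequence. So there are at most $(2b/\alpha^2+1)\dim_\cE(\cG)$ such pairs. Integrating over $\alpha^2$ bounds the sum by $T\cdot T^{-2}+\dim_\cE(\cG)\int_{T^{-2}}^4(2b/y+1)\,dy$.
\end{proof}

We also use the following fact. Let $X_k\in[0,B]$ be adapted, and let $\E_k$ denote expectation given the past. With probability at least $1-e^{-L}$, for all $n$,
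\begin{equation}\label{eq:mult}
\sum\nolimits_{k\le n}\E_kX_k\le2\sum\nolimits_{k\le n}X_k+2BL.
\end{equation}
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp(\sum_k(\E_kX_k/2-X_k)/B)$ is a supermartingale.

\begin{lemma}[Cost of localization]\label{lem:loc}
Let $n_i'$ be the number of localization episodes in epoch $i$. On the event of Lemma~\ref{lem:mle}, outside a further event of probability $\delta$, we have $\sum_i\eps_in_i'\lesssim HD\beta L$.
\end{lemma}

\begin{proof}
Let $k$ be a localization episode of epoch $i$. By the triangle inequality, one of the two models that triggered it, say $P_k$, has $\hel^2_{\pi^k}(P_k,P^*)>\eta_i/4$. In all other episodes put $P_k=P^*$. Each $P_k$ is determined before episode $k$.

Let $X_k=\min\{1,\sum_h\hel^2_{x_h^k}(P_k,P^*)\}$. Lemmas~\ref{lem:mle} and~\ref{lem:count} give $\sum_kX_k\lesssim D\beta L$. By Lemma~\ref{lem:chain}(b) and \eqref{eq:mult},
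\[
\sum\nolimits_i\eta_in_i'\le56\sum\nolimits_k\E_kX_k\lesssim D\beta L.
\]
It remains to recall that $\eps_i=10^4H\eta_i$.
\end{proof}

\subsection{Model Selection in \texttt{OTL-GEN} (Proof of Lemma \ref{lem:sel})}

\paragraph{1. Regression on frozen targets:}
Condition on the history at the selection step of epoch $i$, and write $\bar v_h=v_{\bar P_i,h}$. For a transition at step $h$ of an evaluation episode, let
\[
\xi=\bar v_{h+1}(s_{h+1})-(P^*\bar v_{h+1})(x_h),\qquad u_P=((P-P^*)\bar v_{h+1})(x_h).
\]
The sums below run over the evaluation transitions seen so far in this epoch. We have $\cL_i(P)-\cL_i(P^*)=\sum u_P^2-2\sum\xi u_P$.

The noise $\xi$ is conditionally centered and lies in an interval of length one. By Hoeffding's lemma, $\exp\sum(2\xi u_P-u_P^2/2)$ is a supermartingale. Apply Ville's inequality on a minimal $(1/T)$-cover of $\cF_{\bar P_i}$. Each summand is $3$-Lipschitz in $u_P\in[-1,1]$, so passing to the whole class costs at most $3$. With probability at least $1-e^{-L}$, at all times and for all $P\in\cP$,
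\begin{equation}\label{eq:reg}
\cL_i(P)-\cL_i(P^*)\ge\tfrac12\sum u_P^2-\gamma_i.
\end{equation}
Assume this in every epoch, together with the event of Lemma~\ref{lem:mle}. Then $P^*$ is never deleted from $\cC$, and every $P\in\cC$ has $\sum u_P^2\le4\gamma_i$.

\paragraph{2. Parts (i) and (ii):}
Part (i) is clear for $i=1$. When evaluation ends, $P^*\in\cC$ implies $|J_{\widehat P}-J_{P^*}|\le\eps_i$ on $\Pi_i$. Hence the optimal policy survives, and every survivor has gap at most $4\eps_i=8\eps_{i+1}$. This proves (i) by induction. By (i), $P^*$ is eligible in each selection step, which proves (ii).

\paragraph{3. Part (iii):}
In evaluation episode $k$, one of the two triggering models, say $P_k$, has $|J_{P_k}(\pi^k)-J_{P^*}(\pi^k)|>\eps_i/2$. Consider the function of the trajectory
\[
Z_k=\sum\nolimits_h((P_k-P^*)\bar v_{h+1})(x_h),\qquad|Z_k|\le H.
\]
The models $P_k$, $P^*$ and $\bar P_i$ all belonged to $\cB$ when localization ended. So their pairwise squared Hellinger distances under $\pi^k$ are at most $\eta_i$. Apply Lemma~\ref{lem:sim} around $\bar P_i$ to $P_k$ and to $P^*$, and subtract. By \eqref{eq:rem}, $|\E^{\pi^k}_{\bar P_i}Z_k|\ge3\eps_i/10$. Then \eqref{eq:cm2} gives
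\[
\E^{\pi^k}_{P^*}|Z_k|\ge3\eps_i/20-H\eta_i\ge\eps_i/8.
\]
Put $b=4\gamma_i$, and let $S_k$ be the minimum of $b$ and the sum of $u_{P_k}^2$ over episode $k$. If $S_k<b$, then $|Z_k|\le\sqrt{HS_k}$ on the observed trajectory. So in all cases $|Z_k|\le\sqrt{HS_k}+HS_k/b$. By Lemma~\ref{lem:count}, $\sum_kS_k\lesssim d(\bar P_i)bL\lesssim m^{(i)}L$. With \eqref{eq:mult} and the Cauchy--Schwarz inequality, we obtain
\[
n_i\eps_i\lesssim\sqrt{Hn_im^{(i)}L}+Hm^{(i)}L.
\]
This proves (iii). The total failure probability is at most $2\delta+2Ie^{-L}\le3\delta$. \qed

\subsection{Regret Bound of \texttt{OTL-GEN} (Proof of Theorem \ref{thm:gen})}

By Lemma~\ref{lem:sel}(i), an episode of epoch $i$ costs at most $8H\eps_i$. The episodes after epoch $I$ cost at most $8H\eps_{I+1}K\le4H$ in total. Lemma~\ref{lem:loc} therefore gives
\begin{equation}\label{eq:dec}
R(T)\lesssim H\sum\nolimits_i\eps_in_i+H^2D\beta L.
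\end{equation}
By Lemma~\ref{lem:sel}(ii) and (iii),
\[
\sum\nolimits_i\eps_in_i\le\Big(K\sum\nolimits_i\eps_i^2n_i\Big)^{1/2}\lesssim\sqrt{KIHm^*L}\lesssim L\sqrt{m^*T}.
\]
Substituting the value of $m^*$ completes the proof. \qed

\subsection{Dependence on $D$ (Proof of Proposition \ref{prop:D})}

\paragraph{The family:}
Let $N=8K$. Take unit vectors $e_1,\dots,e_N$ in dimension $O(\log K)$ with pairwise inner products at most $1/2$; normalized random sign vectors will do. Put $e_0=0$ and $\lambda=K^{-1/(8C)}$. The small parameter $\eps$ is fixed below.

The states are $s_1$, $s_?$ and two absorbing states $s_+,s_-$. The reward is one at $s_+$ and zero elsewhere. Actions and models are indexed by $0,\dots,N$. Under $P_i$ the transitions are as follows.
\begin{itemize}
\item At $s_1$, action $0$ leads to $s_+$ with probability $1/2+\eps$, and otherwise to $s_-$.
\item At $s_1$, action $a\ge1$ leads to $s_+$ with probability $1/2+\lambda\eps\ip{e_i}{e_a}$, to $s_?$ with probability $3\eps\one\{a=i\}$, and otherwise to $s_-$.
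\item The state $s_?$ leads to $s_+$ if $i\ge1$, and to $s_-$ if $i=0$.
\end{itemize}
Under $P_i$, every first action other than $i$ has regret at least $3\eps$.

\paragraph{Its dimensions:}
Every target has $0=v(s_-)\le v(s_?)\le v(s_+)$. For $i\ne j$ write $(P_i-P_j)v=u+u'$, where $u'$ is the contribution of transitions into $s_?$. The part $u$ equals $\lambda\eps v(s_+)\ip{e_i-e_j}{e_a}$ at $(s_1,a)$ and $v(s_+)(\one\{i\ne0\}-\one\{j\ne0\})$ at $s_?$. It vanishes elsewhere. As a function of $(x,v)$, it lies in a fixed space of dimension $O(\log K)$.

The part $u'$ is nonzero only at $(s_1,a)$ with $a\in\{i,j\}\setminus\{0\}$. There it has the sign of $u$, and $|\ip{e_i-e_j}{e_a}|\ge1/2$. Hence $|u|\le|u+u'|\le7|u|/\lambda$ everywhere. Lemma~\ref{lem:dims}(a) below gives $d_\cE\lesssim\lambda^{-2}\log^2K$. For the targets of $P_0$ we have $u'=0$, so $d(P_0)\lesssim\log^2K$.

\paragraph{The contradiction:}
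The claimed bound would give regret at most $\Lambda\sqrt K$ under $P_0$ and at most $\Lambda\sqrt K/\lambda$ under every $P_i$. Here $\Lambda$ is polylogarithmic in $K$ and independent of $\eps$. Set $\eps=\Lambda/(\lambda\sqrt K)$, which tends to zero. Under $P_0$, the expected number of nonzero first actions is then at most $\lambda K$. Moreover, for some $i\ge1$, the probability of ever choosing $i$ as a first action is at most $K/N=1/8$.

Let $P_i'$ agree with $P_i$, except that the pair $(s_1,i)$ behaves as in $P_0$. The Kullback--Leibler divergence from the run under $P_0$ to the run under $P_i'$ is $O(\lambda K\cdot\lambda^2\eps^2)=O(\lambda\Lambda^2)$, which tends to zero. So under $P_i'$ the agent avoids $(s_1,i)$ throughout with probability at least $1/2$. This event has the same probability under $P_i$. The regret under $P_i$ is therefore at least $3\eps K/2>\Lambda\sqrt K/\lambda$. \qed

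\section{DETAILS FOR SECTION \ref{sec:lin}}\label{app:lin}

\subsection{Dimension Bounds}

Squared Hellinger distance is not comparable to a quadratic form in $\theta$ when transition probabilities can vanish. We therefore replace the determinant in the elliptical potential argument by an integral. Call a function $f\ge0$ on a vector space \emph{admissible} if it is convex and even, and
\begin{equation}\label{eq:par}
f(u+v)+f(u-v)\le2f(u)+2f(v)\qquad\text{for all }u,v.
\end{equation}
Norms are admissible. So are nonnegative combinations of admissible functions and their compositions with linear maps. For $p\ge0$, the convex function $\chi_p(y)=\sqrt{p^2+y^2}-p$ is admissible, because it is a concave function of $y^2$ that vanishes at zero. It satisfies $\chi_p(y)\le|y|$.

\begin{lemma}\label{lem:pot}
Let $f_1,\dots,f_n$ be admissible on a normed space of dimension $\nu$, with $f_j(u)\le B\|u\|$. Let $\gamma\in(0,1]$. Suppose that vectors $u_j$ satisfy $\|u_j\|\le2$, $\sum_{l<j}f_l(u_j)\le3$ and $f_j(u_j)\ge\gamma$. Then $n\lesssim\gamma^{-1}\nu\log(1+nB)$.
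\end{lemma}

\begin{proof}
If $\nu=0$, then $n=0$. Otherwise let $F_j=\|\cdot\|+\sum_{l<j}f_l$ and $\Phi_j=\int e^{-F_j(u)}\,du$. Fix $j$ and consider the density $\mu=e^{-F_j}/\Phi_j$. Since $F_j(u_j)\le5$, inequality \eqref{eq:par} gives
\[
\sqrt{\mu(u+u_j)\mu(u-u_j)}\ge e^{-5}\mu(u).
\]
Let $A=\{f_j\ge\gamma\}$. By convexity and evenness, for every $u$ at least one of $u\pm u_j$ lies in $A$. Integrate the last display, and apply the Cauchy--Schwarz inequality on each of the two resulting regions. This gives $e^{-5}\le2\sqrt{\mu(A)}$. Hence
\[
\Phi_{j+1}/\Phi_j=\E_\mu e^{-f_j}\le1-\mu(A)(1-e^{-\gamma})\le1-e^{-10}\gamma/8.
\]
On the other hand, $F_{n+1}\le(1+nB)\|\cdot\|$, so $\Phi_{n+1}\ge(1+nB)^{-\nu}\Phi_1$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dims}
(a) Let $u_1,\dots,u_n$ lie in a $\nu$-dimensional space of functions on a finite set, with $\|u_j\|_\infty\le B$. Let $\lambda\in(0,1]$ and $\alpha>0$. If $\sum_{l<j}u_j(z_l)^2\le\alpha^2$ and $|u_j(z_j)|\ge\lambda\alpha$ for all $j$, then $n\lesssim\lambda^{-2}\nu\log(1+nB/\alpha)$.

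(b) A linear kernel family with $d\le T$ has $\M\le dL$ and $D\lesssim dL$.
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:pot} with the norm $\|u\|_\infty/B$ and $f_l(u)=\chi_1(u(z_l)/\alpha)$. Its hypotheses hold because $\chi_1(y)\le y^2/2$ and $\chi_1(\lambda)\ge\lambda^2/3$.

(b) The signed kernels $P_\theta$ form a space of dimension at most $d$, which we equip with $\|\cdot\|_{\infty,1}$. The family lies in its unit ball, so a volume bound gives $\M\le d\log(1+2T/\delta)\le dL$.

For $p,q\ge0$, not both zero,
\[
\chi_p(q-p)=\frac{(q-p)^2}{p+\sqrt{p^2+(q-p)^2}},\qquad(\sqrt q-\sqrt p)^2=\frac{(q-p)^2}{(\sqrt p+\sqrt q)^2}.
\]
The first denominator lies between $\max\{2p,q\}\ge\frac23(p+q)$ and $3(p+q)$. The second lies between $p+q$ and $2(p+q)$. So the two quantities are within a factor $3$ of each other.

Take an eluder sequence $(x_j,P_j)_{j\le D}$ for the Hellinger class, at a scale $\alpha\ge1/T$. Apply Lemma~\ref{lem:pot} with $u_j=P_j-P^*$, $\gamma=1/3$, $B=T^2$ and
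\[
f_l(u)=\alpha^{-2}\sum\nolimits_{s'}\chi_{P^*(s'|x_l)}\big(u(s'|x_l)\big).
\]
We obtain $D\lesssim d\log(1+DT^2)$, and hence $D\lesssim dL$.
\end{proof}

\subsection{Analysis of \texttt{OTL-LIN} (Proof of Theorem \ref{thm:lin})}

We may assume $d\le T$, since $R(T)\le T$.

\paragraph{1. The true model survives:}
Consider a completed batch of length $n$, and let $w$ be the true variance of the normalized return. Bernstein's inequality gives $|y_j-J_{P^*}(\pi_j)|\le\sqrt{2wL/n}+L/n$, except with conditional probability $2e^{-L}$. There are at most $K$ batches. Assume these bounds and the events of Lemmas~\ref{lem:mle} and~\ref{lem:loc}. Together they have probability at least $1-4\delta$.

If $P^*\in\cC$ before a batch, then $w\le w_j$. The deviation is then at most $t_j$, and $P^*$ stays in $\cC$. The induction that proved Lemma~\ref{lem:sel}(i) now applies unchanged, and so does \eqref{eq:dec}.

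\paragraph{2. There are few batches:}
Fix an epoch $i$, and let $N\le K$ be the number of batches started in it. At the start of batch $j$, some $P_j\in\cC$ has $|J_{P_j}(\pi_j)-J_{P^*}(\pi_j)|>\eps_i/2$. Put $g_j=g_{P_j,P^*}$. Localization gives $\hel^2_{\pi_j}(P_j,P^*)\le\eta_i$. By Lemma~\ref{lem:sim} and \eqref{eq:rem},
\begin{equation}\label{eq:now}
|g_j(\pi_j)|>2\eps_i/5.
\end{equation}
For $l<j$, both $P_j$ and $P^*$ passed the test of batch $l$. Since $\sum_{l\le K}1/l\le L$,
\[
\sum\nolimits_{l<j}\big(J_{P_j}(\pi_l)-J_{P^*}(\pi_l)\big)^2\le4\sum\nolimits_{l<j}t_l^2\le\eps_i^2/100.
\]
Moreover, $P_j$ lies in the current set $\cB$, and every earlier batch has at least $\beta/\eta_i$ episodes. So Lemma~\ref{lem:mle} gives
\[
\sum\nolimits_{l<j}\hel^2_{\pi_l}(P_j,P^*)\le\eta_i.
\]
Because this bounds the sum over batches, the remainders in Lemma~\ref{lem:sim} do not accumulate. Their Euclidean norm over $l<j$ is at most $6H\eta_i+3\sqrt{8\eps_i\eta_i}\le\eps_i/10$. Hence
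\begin{equation}\label{eq:past}
\sum\nolimits_{l<j}g_j(\pi_l)^2\le(\eps_i/5)^2.
\end{equation}
Finally, $g_{P_\theta,P^*}(\pi)=\ip{\psi(\pi)}{\theta-\theta^*}/H$. So the functions $g_j$ lie in a space of dimension $\kappa^*$, and they are bounded by $H$. By \eqref{eq:now}, \eqref{eq:past}, Lemma~\ref{lem:dims}(a) and $\eps_i\ge1/(2K)$, we conclude that $N\lesssim\kappa^*L$.

\paragraph{3. Summing the regret:}
Apply \eqref{eq:cm2} to the squared deviation of the normalized return from its true mean. This gives $w_j\le2\sigma^2/H^2+2\eta_i$. Using $\kappa^*\le d$ and $\beta\lesssim dL$, the number of evaluation episodes in epoch $i$ satisfies
\[
n_i\lesssim\Big(\frac{\sigma^2}{H^2}+\eta_i\Big)\frac{N^2L^2}{\eps_i^2}+\frac{(NL)^{3/2}}{\eps_i}+\frac{NH\beta}{\eps_i}
\lesssim\frac{(\kappa^*\sigma)^2L^4}{H^2\eps_i^2}+\frac{Hd^2L^4}{\eps_i}.
\]
We also have $n_i\le K$, and $\eps\min\{K,A/\eps^2+B/\eps\}\le\sqrt{AK}+B$. Therefore
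\[
H\eps_in_i\lesssim\kappa^*\sigma\sqrt K\,L^2+H^2d^2L^4.
\]
Sum over the $I\lesssim L$ epochs. The localization term in \eqref{eq:dec} is $O(H^2d^2L^3)$ by Lemma~\ref{lem:dims}(b). \qed

\subsection{Lower Bound (Proof of Theorem \ref{thm:low})}

We give one construction for each term, and use the one whose term is larger. In both, the kernel is affine in a parameter $\theta$ with fewer than $d$ coordinates. It is therefore linear in $(1,\theta)$, and we pad with zero features to reach dimension $d$.

\paragraph{Case 1 -- the leading term:}
This is the standard hypercube argument; compare \citet{zgs}. Let $\kappa\ge1$, put $\rho=\frac14\min\{1,\kappa/\sqrt K\}$, and draw $\theta$ uniformly from $\{\pm\rho\}^\kappa$. The first action $a\in\{\pm1\}^\kappa$ tosses a $\pm1$ coin of mean $\ip a\theta/\kappa$. The outcomes lead to absorbing states with rewards one and zero. The value rank is at most $\kappa$.

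We use that two coins with means $\mu,\mu'\in[-\frac12,\frac12]$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le\tfrac43(\mu-\mu')^2.
\end{equation}
Flipping a coordinate of $\theta$ changes each mean by $2\rho/\kappa$. The two runs thus have divergence at most $1/3$, and total variation distance at most $1/2$. So in each episode, each coordinate of $a$ has the wrong sign with probability at least $1/4$. A wrong sign costs $(H-1)\rho/\kappa$. The regret is therefore at least $(H-1)K\rho/4\gtrsim H\min\{K,\kappa\sqrt K\}$.

\paragraph{Case 2 -- the additive term:}
Put $\nu=d-1$ and $n=\lceil8\log d\rceil$, so that $H\ge2(n+4)$ for large $d$. The parameter ranges over $[-1,1]^\nu$. The state records the history of the current episode. The first action is $a\in\{\pm1\}^\nu$, and later actions have no effect. Let $\mu_a=\ip a\theta/\nu$.
\begin{itemize}
\item Steps $1,\dots,n$ toss independent $\pm1$ coins $X_1,\dots,X_n$ of mean $\mu_a$.
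\item Step $n+1$ draws a uniform index $\iota\in\{1,\dots,\nu\}$.
\item If $X_1=\dots=X_{n-1}=1$, we call the episode \emph{open}. The next three steps then toss independent coins $Y_1,Y_2,Y_3$ of mean $\theta_\iota$. Otherwise these steps are idle.
\end{itemize}
These steps pay nothing. The resulting state is absorbing, and pays $(U+n/2)/(n+1)\in[0,1]$ in each of the remaining $H-n-4$ steps. Here $U=0$ if the episode is not open, and otherwise
\[
U=\frac{1+X_n}{2}-\frac n4\,a_\iota\,(Y_1Y_2Y_3-Y_1).
\]
With $q=(1+\mu_a)/2$, we have
\[
\E U=q^n-\frac{n\,q^{n-1}}{4\nu}\sum\nolimits_ja_j(\theta_j^3-\theta_j).
\]

\emph{Every vertex has value rank zero.} At $\theta\in\{\pm1\}^\nu$ the sum vanishes, so $\E U=q^n$ and
\[
\frac{\partial\,\E U}{\partial\theta_j}=\frac{n\,q^{n-1}a_j}{2\nu}-\frac{n\,q^{n-1}a_j}{4\nu}(3\theta_j^2-1)=0.
\]
Let $\theta^*$ be a vertex. Only the first action matters, so $V^\pi_{P^*,h}=V_h^*$ at every state other than $s_1$. Telescoping gives
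\[
V^\pi_{P_\theta,1}(s_1)-V^\pi_{P^*,1}(s_1)=\E^\pi_{P_\theta}\sum\nolimits_h((P_\theta-P^*)V^*_{h+1})(x_h).
\]
Thus $Hg_{P_\theta,P^*}(\pi)$ is the derivative of the value of $\pi$ at $\theta^*$ in the direction $\theta-\theta^*$. This derivative is zero for all $\pi$ and $\theta$, so $\kappa^*=0$.

\emph{A good action is hard to find.} Draw $\theta$ uniformly from the vertices, and put $K_0=\min\{K,\lfloor\nu^2/(300n)\rfloor\}$. Let $A_1$ be the event that $|\mu_a|>1/2$ in one of the first $K_0$ episodes. Let $A_2$ be the event that one of these episodes is open.

Consider an auxiliary experiment in which the means of the $X$ coins are clipped to $[-\frac12,\frac12]$ and the $Y$ coins are fair. Histories outside $A_1\cup A_2$ have the same probability in both experiments. It therefore suffices to bound the two events in the auxiliary one. There $\Pr(A_2)\le K_0(3/4)^{n-1}\le1/4$.

Let $W$ be the transcript of the first $K_0$ episodes. Flipping $\theta_j$ changes each clipped mean by at most $2/\nu$. By \eqref{eq:kl}, the two laws of $W$ have divergence at most $6K_0n/\nu^2$. Since the coordinates of $\theta$ are independent, the mutual information satisfies
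\[
\mathrm I(\theta;W)\le\sum\nolimits_j\mathrm I(\theta_j;W\mid\theta_{-j})\le6K_0n/\nu\le\nu/50.
\]
If $\theta$ were independent of $W$, Hoeffding's inequality would bound the probability of $A_1$ by $2K_0e^{-\nu/8}$. This is at most $e^{-\nu/10}$ for large $d$. Data processing applied to the indicator of $A_1$ then gives
\[
\Pr(A_1)\le\frac{\nu/50+\log2}{\nu/10}\le\frac14.
\]

Thus, with probability at least $1/2$, all of the first $K_0$ episodes have $\E U=q^n\le(3/4)^n\le1/2$. The action $a=\theta$ has $\E U=1$. Averaged over the vertices, the regret is at least
\[
\frac12\cdot K_0\cdot\frac{H-n-4}{2(n+1)}\gtrsim\frac{H\min\{K,d^2\}}{\log^2d}.
\]
Some vertex has at least this regret, which completes the proof. \qed

\end{document}
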